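# Robust Multi-Channel Hankel Matrix Completion at the Optimal Sampling Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $n_c\times n$ data matrix from partial, grossly corrupted observations, when its Hankel matrix has rank $r$, incoherence $\mu$ and shape factor $c_s$. We prove that $O(\mu c_s r\log(n_cn))$ random observations per channel suffice for exact recovery, even if a fraction of order $1/(\mu c_sr)$ of every channel is corrupted at arbitrary locations. The bound depends on neither the condition number nor the target accuracy. An algorithm built on rank-$r$ truncated SVDs attains it, reuses the same observations throughout, and converges linearly. For bounded $\mu c_s$, both the number of observations and the fraction of corruptions are optimal up to constants. Earlier guarantees were at least quadratic in $r$ with corruptions, and of order $r\log^4n$ without them.

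## 1. Introduction

Robust Hankel matrix completion asks for a matrix $X^\star\in\mathbb C^{n_c\times n}$, given some entries of $M=X^\star+S^\star$. The rows of $X^\star$ are time series with a low-rank joint Hankel matrix, and $S^\star$ is a sparse matrix of arbitrary errors. Because the Hankel structure links different time instants, even fully corrupted columns can be restored.

The main result on this problem in Zhang's thesis [1, Theorem 6], obtained with Wang [2], concerns the structured alternating projection (SAP) algorithm. It states that $O(\mu^2r^3\log^2n\log(1/\varepsilon))$ observations give accuracy $\varepsilon$ when a fraction at most $1/(840\mu c_sr)$ of each row is corrupted. Later algorithms [4], [5] reduced $r^3$ to $r^2$, at the price of powers of the condition number. Each channel, however, has only $\Theta(r)$ degrees of freedom.

This paper closes the gap. Under the assumption of [1], with the same constant $1/840$, we show that
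$$O\big(\mu c_s r\log(n_cn)\big)$$
observations per channel suffice. We also give a linearly convergent algorithm and a lower bound that matches when $\mu c_s$ is bounded. To our knowledge, the result is new even for one channel without corruptions.

The proof builds an exact dual certificate by eliminating the coordinates one at a time, with weights that make each step unbiased. The construction is therefore a martingale and needs no sample splitting. The short anti-diagonals near the corners of the Hankel matrix would still cost an extra logarithm. We avoid this loss by eliminating long anti-diagonals first and bounding the spectral norm by a square function over dyadic lengths.

## 2. Problem Formulation

Let $n\ge2$, $N=n_cn$, $n_1+n_2=n+1$, $n_0=\min(n_1,n_2)$ and $c_s=n/n_0$. For $X=[x_1,\dots,x_n]\in\mathbb C^{n_c\times n}$, the Hankel matrix $\mathcal HX\in\mathbb C^{n_cn_1\times n_2}$ has $(i,j)$ block $x_{i+j-1}$.

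For an index $a=(c,t)$, let $A_a=\mathcal H(e_ce_t^T)$. This matrix contains
$$w_a=w_t=\min(t,\,n+1-t,\,n_0)$$
ones. With $\langle A,B\rangle=\operatorname{tr}(A^HB)$, the pseudoinverse of $\mathcal H$ is $(\mathcal H^\dagger L)_a=\langle A_a,L\rangle/w_a$. The operator $\mathcal N=\mathcal I-\mathcal H\mathcal H^\dagger$ projects onto the orthogonal complement of the Hankel matrices. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, nuclear and entrywise maximum norms.

**Assumption 1.** Let $\mu\ge1$ and $\nu=\mu c_sr$. The matrix $L^\star=\mathcal HX^\star$ has rank at most $r$, and its compact SVD $U\Sigma V^H$ satisfies
$$\max_i\|e_i^TU\|^2\le\frac{\nu}{n_cn},\qquad \max_j\|e_j^TV\|^2\le\frac\nu n. \tag{1}$$
Each row of $S^\star$ has at most $c_0n/\nu$ nonzero entries, where $c_0=1/840$.

Every $\mu$-incoherent rank-$r$ Hankel matrix satisfies (1), so this assumption is implied by that of [1]. The columns of $S^\star$ are unrestricted.

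The matrices $X^\star$ and $S^\star$ are fixed before the observed set $\Omega$ is drawn. In the *uniform model*, $\Omega$ is a uniformly random set of $m$ indices. In the *Bernoulli model*, each index is observed independently with probability $p=m/N$.

We recover $L^\star$ by minimizing
$$\Phi(L)=\|L\|_*+\lambda\sum_{a\in\Omega}w_a\big|(\mathcal H^\dagger L)_a-M_a\big|+\gamma\|\mathcal NL\|_F, \tag{2}$$
where $\lambda=16\nu\sqrt{n_c}/m$ and $\gamma=8\sqrt r$. This is a multi-channel version of the Robust-EMaC objective [3], with a different $\lambda$ and with a penalty in place of the Hankel constraint.

## 3. Applications and Related Work

### 3.1 Low-rank Hankel Matrices

The model covers outputs of low-order linear systems, such as synchrophasor data [1], and spectrally sparse signals.

For example, let $n_c=1$ and $n_1=n_2$, and take a sum of $r$ undamped sinusoids whose frequencies have wrap-around separation $\Delta\ge4/n$. The Vandermonde factor has squared singular values at least $n_1-1/\Delta-1\ge n/8$ [6], so (1) holds with $\nu=8r$. Theorem 1 below then gives exact recovery from $O(r\log n)$ samples, for arbitrary amplitudes. The atomic norm guarantee of [7] needs at least order $r\log r\log n$ samples and random phases.

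### 3.2 Robust Matrix Completion

The table lists guarantees for bounded $c_s$, with $\kappa$ the condition number of $L^\star$. The results of [3]–[5] concern one channel. The bounds in [1] are printed without a factor $n_c$. Every channel must be sampled (see Theorem 2), so we read them as counts per channel.

| Method | Observations per channel | Corrupted fraction |
|---|---|---|
| EMaC [3] | $\mu r\log^4n$ | none |
| Robust-EMaC [3] | $\mu^2r^2\log^3n$ | constant, random locations |
| RAM-FIHT [1] | $\mu\kappa^6r^2\log n\log(1/\varepsilon)$ | none |
| SAP [1], [2] | $\mu^2r^3\log^2n\log(1/\varepsilon)$ | $1/(\mu r)$ |
| HSGD [4] | $\max(\mu^2,\mu\kappa^3)r^2\log n$ | $1/\max(\mu(\kappa r)^{3/2},\mu\kappa^2r)$ |
| HSNLD [5] | $\mu^2\kappa^4r^2\log n$ per iteration | $1/(\mu\kappa^2r)$ |
| **Theorem 1** | $\mu r\log(n_cn)$ | $1/(\mu r)$ |

A nonconvex guarantee nearly linear in $r$ is known for Gaussian measurements [8], which are a different sampling model.

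For unstructured matrices without corruptions, Cai, Lu and You [9] obtained near-optimal nonconvex guarantees. Hariri [10], [11] and Yan et al. [12] then reached the optimal rate $O(\mu nr\log n)$, using trace moments and U-statistics respectively. These theorems assume that individual matrix entries are sampled, whereas here one sample reveals a whole anti-diagonal.

Several ingredients of our proof have precedents. Dual certificates for matrix completion come from [13], and the Neumann series that handles deterministic outliers follows [14]. Unbiased elimination analyzed as a martingale is in the spirit of Kyng and Sachdeva's Laplacian solver [15]. Lemma 3 is a finite version of a classical Littlewood–Paley estimate for Hankel operators; see [16].

## 4. Restarted Rank-$r$ Thresholding Algorithm

Define
$$\mathcal AL=\big(\lambda\sqrt{2m}\,(\langle A_a,L\rangle)_{a\in\Omega},\ \gamma\mathcal NL\big),\qquad \mathbf b=\big(\lambda\sqrt{2m}\,(w_aM_a)_{a\in\Omega},\ 0\big),$$
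and let $\mathbb Y=\{(v,Q):\|v\|_\infty\le(2m)^{-1/2},\ \|Q\|_F\le1\}$. Then
$$\Phi(L)=\|L\|_*+\max_{y\in\mathbb Y}\operatorname{Re}\langle y,\mathcal AL-\mathbf b\rangle. \tag{3}$$

Let $\mathcal Q_r$ be a best rank-$r$ approximation. Let $\mathcal Q_{r,\tau}$ apply $\mathcal Q_r$ and then replace each singular value $\sigma$ by $\max(\sigma-\tau,0)$. Set
$$\beta=\sum_{t=1}^n\frac1{w_t}\le c_s+2+2\log n,\qquad \chi=9n_c\sqrt\beta,\qquad D=48\nu\sqrt r,\qquad K=\lceil128\chi^2D^2\rceil .$$

**Algorithm 1.** The inputs are $\mathcal P_\Omega M$, $r$, $\nu$, an accuracy $\varepsilon$, and a bound $d_0\ge\|L^\star\|_F$.

1. Set $L_0=0$ and $s=0$.
2. While $d_s>\varepsilon/(2\sqrt N)$:
   - Set $\tau=4\chi d_s$ and $\eta=1/(\tau D^2)$.
   - Let $y_1$ maximize $\operatorname{Re}\langle y,\mathcal AL_s-\mathbf b\rangle$ over $\mathbb Y$, taking the maximizer of least norm.
   - For $k=1,\dots,K$, compute
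   $$W_k=\mathcal Q_{r,\tau}(L_s-\tau\mathcal A^*y_k),\qquad y_{k+1}=\operatorname{Proj}_{\mathbb Y}\big(y_k+\eta(\mathcal AW_k-\mathbf b)\big).$$
   - Set $L_{s+1}=\mathcal Q_r(K^{-1}\sum_kW_k)$ and $d_{s+1}=d_s/2$, and increase $s$ by one.
3. Return $X=\mathcal H^\dagger L_s$, and the matrix $S$ that keeps the entries of $\mathcal P_\Omega(M-X)$ of modulus greater than $d_s$.

The inner loop is a rank-restricted form of singular value thresholding [17]. The restriction is harmless because each step is compared only with the low-rank solution, an idea used in [18]. Restarting under a sharp error bound is also standard [19].

The argument of $\mathcal Q_{r,\tau}$ is a Hankel matrix plus a matrix of rank at most $rK$. Its product with a vector therefore costs $O(N(rK+\log n))$. If a truncated SVD is charged $O(r)$ such products, as in [1], the total cost is
$$n\cdot\operatorname{poly}(n_c,\nu,\log n)\cdot\log(Nd_0/\varepsilon).$$
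For fixed $n_c$ and $\nu$ this is nearly linear in $n$. Since $K=O(n_c^2r\nu^2(c_s+\log n))$, its dependence on $n_c$ and $\nu$ is worse than that of SAP.

## 5. Recovery Guarantee

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Suppose Assumption 1 holds and $\Omega$ follows either sampling model, with*
$$m\ge C\,n_c\,\mu c_sr\log(n_cn). \tag{4}$$
*With probability at least $1-e^{-cm/(n_c\nu)}\ge1-N^{-2}$, the following statements hold for every $M$ that differs from $X^\star+S^\star$ in at most $m/(256n_c\nu)$ observed entries.*

*(a) For every $L$,*
$$\Phi(L)-\Phi(L^\star)\ge\|L-L^\star\|_F/\chi.$$
*In particular, $L^\star$ is the unique minimizer of (2).*

*(b) Algorithm 1 satisfies $\|L_s-L^\star\|_F\le2^{-s}d_0$ at every stage. With $S^\circ=\mathcal P_\Omega(M-X^\star)$, its output satisfies*
$$\|X-X^\star\|_F\le\varepsilon,\qquad\|S-S^\circ\|_F\le\varepsilon,\qquad\operatorname{supp}S\subseteq\operatorname{supp}S^\circ .$$

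The case $M=X^\star+S^\star$ gives the recovery conclusions of [1, Theorem 6]. The additional changes to $M$ may be chosen after seeing $\Omega$. For one channel, an adversary may thus corrupt any $m/(256\nu)$ of the samples, which is the corruption model of [5].

The next result shows that neither rate can be improved when $\mu c_s$ is bounded.

**Theorem 2.** *Let $r\le n_0$, and consider the matrices $X^\star$ whose Hankel matrix has rank $r$ and satisfies (1) with $\mu=2$. Call an estimate $X$ successful if $\|X-X^\star\|_F<1$.*

*(a) Let $S^\star=0$, and use the Bernoulli model with $p\le1/2$. If an estimator succeeds on every such $X^\star$ with probability at least $1-\delta$, where $0<\delta\le1/2$, then*
$$m\ge\tfrac12\,n_cr\log\frac{n_c}{4\delta}.$$

*(b) If $\lfloor n/r\rfloor$ entries per row may be corrupted, no estimator succeeds on every instance with probability above $1/2$, even under full observation.*

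For $\delta=N^{-2}$, part (a) has the same order as (4).

When $n_1\ge n_2$, Theorem 1 also covers the loss of entire columns.

**Corollary 1.** *Suppose Assumption 1 holds, $n_1\ge n_2$ and $pn\ge C\nu\log N$. Let each row of $\Omega$ follow the Bernoulli model with parameter $p$, with arbitrary dependence between rows. Allow up to $pn/(256\nu)$ further corruptions in each row, chosen after seeing $\Omega$. With probability at least $1-1/N$, the conclusions of Theorem 1 hold for every row when (2) and Algorithm 1 are applied to the rows separately.*

## 6. Summary

Robust multi-channel Hankel completion needs only $O(\mu c_sr\log(n_cn))$ observations per channel, and a linearly convergent algorithm attains this bound with a single sample set. For bounded $\mu c_s$, the bound is optimal at polynomially small failure probability. We have not shown that the factor $\mu c_s$ is necessary, nor that the running time of SAP can be matched at this sample size.

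## References

[1] S. Zhang, "Non-convex optimizations for machine learning with theoretical guarantee: Robust matrix completion and neural network learning," arXiv:2306.16557.

[2] S. Zhang and M. Wang, "Correction of corrupted columns through fast robust Hankel matrix completion," *IEEE Trans. Signal Process.*, 2019.

[3] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," arXiv:1304.8126.

[4] H. Cai, J.-F. Cai, and J. You, "Structured gradient descent for fast robust low-rank Hankel matrix completion," arXiv:2204.03316.

[5] H. Cai, L. Huang, X. Lu, and J. You, "Accelerating ill-conditioned Hankel matrix recovery via structured Newton-like descent," arXiv:2406.07409.

[6] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," arXiv:1408.1681.

[7] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, 2013.

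[8] X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, "Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity," arXiv:2610.18032.

[9] J.-F. Cai, X. Lu, and J. You, "Near-optimal nonconvex matrix completion," arXiv:2609.17048.

[10] E. Hariri, "Optimal matrix completion," arXiv:2611.40571.

[11] E. Hariri, "Optimal sampling and nonconvex recovery for matrix completion," arXiv:2612.47139.

[12] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894.

[13] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," arXiv:0805.4471.

[14] D. Hsu, S. M. Kakade, and T. Zhang, "Robust matrix decomposition with sparse corruptions," *IEEE Trans. Inf. Theory*, 2011.

[15] R. Kyng and S. Sachdeva, "Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple," *FOCS*, 2016.

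[16] V. V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.

[17] J.-F. Cai, E. J. Candès, and Z. Shen, "A singular value thresholding algorithm for matrix completion," *SIAM J. Optim.*, 2010.

[18] Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li, "Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls," *NeurIPS*, 2017.

[19] V. Roulet and A. d'Aspremont, "Sharpness, restart, and acceleration," *SIAM J. Optim.*, 2020.

[20] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[21] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, 2006.

## Appendix A. Notations and Technical Assumptions

**Sampling model.** We work in the Bernoulli model and prove a failure probability of $O(N^4)e^{-c'q}$, where $q=m/(n_c\nu)$ and $c'>0$ is absolute. The uniform model is obtained by conditioning on $|\Omega|=m$. This event has probability at least $1/(N+1)$, since $m$ is a mode of the binomial distribution. Under (4), both polynomial factors are absorbed into the exponent.

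**Parameters.** Put
$$\rho=\nu/n,\qquad\theta=\rho/\sqrt{n_c},\qquad\epsilon_0=10^{-5}.$$
Then $q=p/\rho$, $\lambda=16\theta/p$ and $r/n_0\le\rho$. By (4), we may assume $q\ge24$.

**Projections.** The matrices $G_a=A_a/\sqrt{w_a}$ form an orthonormal basis of the Hankel matrices. Let $\Gamma=\operatorname{supp}S^\star$, and let $\Pi=\mathcal H\mathcal P_\Gamma\mathcal H^\dagger$ be the orthogonal projection onto the span of $\{G_a:a\in\Gamma\}$.

With $P_U=UU^H$ and $P_V=VV^H$, the projection onto the tangent space $T$ is
$$\mathcal P_TE=P_UE+(I-P_U)EP_V .$$
We have $\|\mathcal P_{T^\perp}E\|\le\|E\|$ and $\|\mathcal P_TE\|_F^2\le2r\|E\|^2$. By (1),
$$\|\mathcal P_TG_a\|_F^2\le2\rho,\qquad\|P_UEP_V\|_\infty\le\theta\|E\|. \tag{5}$$
Define the norm
$$\|E\|_\diamond=\max\{\|E\|,\ \theta^{-1}\|\mathcal P_TE\|_\infty\}.$$
Again by (1), $\|UV^H\|_\diamond\le1$.

**Levels.** The *level* of $a=(c,t)$, of $t$, and of the entries in the support of $A_a$ is $l(a)=l(t)=\lfloor\log_2w_t\rfloor$. The top level is $l_0=\lfloor\log_2n_0\rfloor$.

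If $l(t)<l_0$, then $w_t$ equals $t$ or $n+1-t$. Hence a block entry $(i,j)$ of level $l<l_0$ satisfies
$$\max(i,j)\in(2^{l-1},2^{l+1})\quad\text{or}\quad\max(n_1+1-i,\ n_2+1-j)\in(2^{l-1},2^{l+1}). \tag{6}$$
For each $n$-th root of unity $\omega$, define a linear map on Hankel matrices by
$$\Lambda_{l,\omega}(\mathcal HX)=\sum_{t:\,l(t)=l}\omega^tx_t\in\mathbb C^{n_c}.$$

## Appendix B. Key Lemmas in Proving Theorem 1

Lemmas 1–3 are deterministic estimates. Lemma 4 describes the elimination process, and Lemmas 5–7 control it. Lemma 8 turns it into the inequality from which Theorem 1 follows.

### B.1 Deterministic Estimates

**Lemma 1.** *If $S$ has at most $s$ nonzero entries per row, then*
$$\|\mathcal HS\|_\diamond\le3s\sqrt{n_c}\,\|S\|_\infty. \tag{7}$$
*The operator $\mathcal K=(\mathcal I-\mathcal P_T\Pi\mathcal P_T)^{-1}\mathcal P_T$ is well defined and self-adjoint, with $0\preceq\mathcal K\preceq2\mathcal P_T$. For every $E$,*
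$$\mathcal KE=\mathcal P_T(E+\Pi\mathcal KE),\qquad\|\mathcal KE\|_\infty\le2\theta\|E\|_\diamond,\qquad\|\Pi\mathcal KE\|\le6c_0\|E\|_\diamond. \tag{8}$$

*Proof.* The matrix $\mathcal HS$ has at most $s$ nonzero entries per row and $n_cs$ per column, so $\|\mathcal HS\|\le s\sqrt{n_c}\|S\|_\infty$. We also have $\|P_U\|_\infty\le\rho/n_c$ and $\|P_V\|_\infty\le\rho$. Together with (5), these bounds show that the entries of $P_U(\mathcal HS)$, $(\mathcal HS)P_V$ and $P_U(\mathcal HS)P_V$ are at most $s\rho\|S\|_\infty$ in modulus. This proves (7).

Apply (7) with $s=c_0/\rho$ and use $\|\mathcal H^\dagger Z\|_\infty\le\|Z\|_\infty$. For every $Z$ we obtain
$$\|\Pi Z\|\le3c_0\|Z\|_\infty/\theta,\qquad\|\mathcal P_T\Pi Z\|_\infty\le3c_0\|Z\|_\infty .$$
The second bound places the eigenvalues of the positive semidefinite operator $\mathcal P_T\Pi\mathcal P_T$ in $[0,3c_0]$. This gives the claims about $\mathcal K$ and the identity in (8). That identity yields
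$$\|\mathcal KE\|_\infty\le\theta\|E\|_\diamond+3c_0\|\mathcal KE\|_\infty,$$
and both inequalities in (8) follow. ∎

**Lemma 2.** *For every $E$ and every level $l$,*
$$\sum_{a:\,l(a)=l}|(\mathcal H^\dagger\mathcal KE)_a|^2\le64\rho\|E\|_\diamond^2 .$$

*Proof.* By (8), $\mathcal KE=\mathcal P_TE'$ with $\|E'\|\le2\|E\|_\diamond$. By Jensen's inequality, the sum is at most $2^{-l}$ times the sum of the squared moduli of the level-$l$ entries of $\mathcal P_TE'$.

For $l=l_0$, this is at most $(2/n_0)\cdot2r\|E'\|^2\le4\rho\|E'\|^2$.

For $l<l_0$, (6) confines these entries to $n_c2^{l+2}$ rows and to $2^{l+2}$ columns. The rows of $P_UE'$ have squared norm at most $\rho\|E'\|^2/n_c$. The columns of $(I-P_U)E'P_V$ have squared norm at most $\rho\|E'\|^2$. The sum is therefore at most $2^{-l}\cdot4\cdot2^{l+2}\rho\|E'\|^2=16\rho\|E'\|^2$. ∎

**Lemma 3.** *Every Hankel matrix $F$ satisfies*
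$$\|F\|\le10\max_{\omega^n=1}\Big(\sum_l\|\Lambda_{l,\omega}F\|^2\Big)^{1/2}.$$

*Proof.* Denote the maximum by $\sigma$, and let $F^{(l)}$ keep the level-$l$ entries of $F$. For $u$ with blocks $u_i\in\mathbb C^{n_c}$ and for $v\in\mathbb C^{n_2}$, set
$$\hat u(\omega)=n^{-1/2}\sum_i\omega^iu_i,\qquad\hat v(\omega)=n^{-1/2}\sum_j\omega^{-j}v_j.$$
Both maps are isometries, and Fourier inversion gives
$$u^HF^{(l)}v=\sum_\omega\omega\,\hat u(\omega)^H(\Lambda_{l,\omega}F)\,\hat v(\omega).$$
Thus $\|F^{(l)}\|\le\sigma$. For any vectors $u^{(l)}$, Cauchy–Schwarz in $l$ and then in $\omega$ gives
$$\sum_l|u^{(l)H}F^{(l)}v|\le\sigma\Big(\sum_l\|u^{(l)}\|^2\Big)^{1/2}\|v\|.$$
The same bound holds with the roles of $u$ and $v$ exchanged.

For $l<l_0$, let $R_l$ project onto the block rows $i$ for which $i$ or $n_1+1-i$ lies in $(2^{l-1},2^{l+1})$. Define $C_l$ likewise for columns, and let $R_{l_0}$ and $C_{l_0}$ be identities. Then $\sum_lR_l\preceq5I$ and $\sum_lC_l\preceq5I$. By (6),
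$$F^{(l)}=R_lF^{(l)}+F^{(l)}C_l-R_lF^{(l)}C_l .$$
Summing over $l$, we get $|u^HFv|\le(2\sqrt5+5)\sigma\le10\sigma$ for unit vectors $u,v$. ∎

### B.2 The Elimination Process

Let $J$ be the complement of $\Gamma$. Label its elements $1,\dots,|J|$ so that **$w_a$ is nonincreasing in $a$**. In this subsection, subscripts refer to these labels. Let $\delta_a=\mathbf 1\{a\in\Omega\}$.

Starting from the zero operator $\mathcal F_0$, define recursively
$$B_a=G_a+\mathcal F_{a-1}G_a,\qquad\ell_a=\langle G_a,\mathcal KB_a\rangle,$$
$$\xi_a=\begin{cases}\dfrac{1-\delta_a/p}{1-\ell_a},&|\ell_a|\le p/4,\\[4pt]0,&\text{otherwise},\end{cases}\qquad\quad\mathcal F_aE=\mathcal F_{a-1}E+\xi_a\langle B_a,\mathcal KE\rangle B_a .$$
By induction, $\ell_a$ and $\xi_a$ are real and $\mathcal K\mathcal F_a$ is self-adjoint. Consequently,
$$\langle B_a,\mathcal KE\rangle=\langle G_a,\mathcal K(E+\mathcal F_{a-1}E)\rangle. \tag{9}$$
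With $g_{ja}=\langle B_j,\mathcal KG_a\rangle$ for $j,a\in J$, we also have
$$B_a=G_a+\sum_{j<a}\xi_jg_{ja}B_j. \tag{10}$$
In particular, $B_a-G_a$ lies in the span of $G_1,\dots,G_{a-1}$.

A sequence is *predictable* if its $j$-th term depends only on $\delta_1,\dots,\delta_{j-1}$. The sequences $B_j$, $\ell_j$ and $g_{ja}$ are predictable in $j$. We have $|\xi_j|\le4/(3p)$. Given the past, $\xi_j$ has mean zero and variance at most $2/p$.

**Lemma 4.** *Suppose $|\ell_a|\le p/4$, and put $\pi_a=\xi_a/(1+\xi_a\ell_a)$. Then $|1-\pi_a|\le3\delta_a/(2p)$. For all $k\ge a$ and all $E$,*
$$\langle G_a,\mathcal F_kE\rangle=\pi_a\langle G_a,\mathcal K(E+\mathcal F_kE)\rangle. \tag{11}$$

*Proof.* The first claim follows from $|\xi_a\ell_a|\le1/3$ and $1-\pi_a=(\delta_a/p)/(1+\xi_a\ell_a)$.

For $k=a$, the left side of (11) is $\xi_a\langle B_a,\mathcal KE\rangle$. By (9), the right side is $\pi_a(1+\xi_a\ell_a)\langle B_a,\mathcal KE\rangle$, which is the same.

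For $k>a$, apply (11) at step $k-1$ to $E=G_k$. This gives $\langle G_a,B_k\rangle=\pi_a\langle G_a,\mathcal KB_k\rangle$. Hence both sides of (11) change by the same amount at step $k$. ∎

For a sequence $x=(x_j)$ in a Hilbert space, define
$$[x]_k=\max\Big\{\rho^{-1}\max_{j\le k}\|x_j\|,\ \ \rho^{-1/2}\Big(\sum_{j\le k}\|x_j\|^2\Big)^{1/2}\Big\},\qquad[x]_0=0.$$

**Lemma 5.** *For a predictable $x$ and deterministic $b,u>0$,*
$$\mathbb P\Big(\exists k:\ [x]_k\le b,\ \Big\|\sum_{j\le k}\xi_jx_j\Big\|>ub\Big)\le2e^{-q\min(u,u^2)/6}.$$
*If $x_j=0$ for $j\le i$, the bound also holds conditionally on $\delta_1,\dots,\delta_i$.*

*Proof.* We use the Bernstein form of Pinelis' inequality [20, Theorem 3.4]. Let a Hilbert-space martingale start at zero. Suppose that, almost surely, its increments have norm at most $R$ and their conditional second moments sum to at most $v$. Then its norm ever exceeds $t$ with probability at most $2\exp(-t^2/(2v+2Rt/3))$.

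Apply this to the increments $\xi_jx_j\mathbf 1\{[x]_j\le b\}$. The sequence $[x]_j$ is predictable and nondecreasing, so we may take $R=2\rho b/p$, $v=2\rho b^2/p$ and $t=ub$. ∎

Call a pair $(x,b)$ *controlled* if, for every $k$,
$$[x]_k\le b\quad\Longrightarrow\quad\Big\|\sum_{j\le k}\xi_jx_j\Big\|\le\epsilon_0b .$$
By Lemma 5, a given pair fails to be controlled with probability at most $2e^{-\epsilon_0^2q/6}$. The next two proofs list $O(N^3)$ pairs, each defined on the whole probability space. They then argue deterministically on the event that all listed pairs are controlled.

Put $H_a=\sqrt{w_a}B_a$. An *entry functional* is a map $\phi$ that sends $L$ to a fixed entry of $P_UL$ or to a fixed entry of $LP_V$.

**Lemma 6.** *With probability at least $1-O(N^3)e^{-\epsilon_0^2q/6}$, the following hold.*

*(a) For all $j,a\in J$,*
$$|g_{ja}|\le6\rho,\qquad\sum_i|g_{ia}|^2\le16\rho,\qquad\sum_i|g_{ji}|^2\le18\rho.$$
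*In particular, $|\ell_a|\le6\rho\le p/4$.*

*(b) Every entry functional satisfies $\max_a|\phi(H_a)|\le2\rho$ and $\sum_a|\phi(H_a)|^2\le4\rho$.*

*(c) For all $a,l,\omega$, we have $\Lambda_{l,\omega}H_a=0$ if $l<l(a)$, and $\|\Lambda_{l,\omega}H_a\|\le3\cdot2^{-(l-l(a))/2}$ otherwise.*

*Proof.* (a) Let $v_a=\mathcal K^{1/2}G_a$ and $u_a=\mathcal K^{1/2}B_a$, so that $g_{ja}=\langle u_j,v_a\rangle$. By (5), Lemma 1 and Bessel's inequality,
$$\|v_a\|_F\le2\sqrt\rho,\qquad\sum_a|\langle u,v_a\rangle|^2\le2\|u\|_F^2\quad\text{for all }u.$$
It therefore suffices to prove, by induction on $k$, that
$$\|u_k\|_F\le3\sqrt\rho,\qquad\sum_{j\le k}|g_{ji}|^2\le16\rho\quad\text{for all }i.$$
Assume these bounds for smaller indices. Then, for $j<k$, we have $|g_{ja}|\le6\rho$ and $\sum_a|g_{ja}|^2\le18\rho$.

By (10), $u_k=v_k+\sum_{j<k}\xi_jx_j$ with $x_j=g_{jk}u_j$. Here $[x]_{k-1}\le18\sqrt\rho$. Control of $(x,18\sqrt\rho)$ gives $\|u_k\|_F\le(2+18\epsilon_0)\sqrt\rho\le3\sqrt\rho$.

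Next fix $i$. By (10),
$$\overline{g_{ai}}=\langle v_i,v_a\rangle+\sum_{j<a}\xi_jg_{ja}\overline{g_{ji}}.$$
Thus $(\overline{g_{ai}})_{a\le k}$ consists of the first $k$ coordinates of
$$(\langle v_i,v_a\rangle)_{a\in J}+\sum_{j<k}\xi_jx_j,\qquad x_j=\overline{g_{ji}}\,\big(g_{ja}\mathbf 1\{a>j\}\big)_{a\in J}.$$
The first vector has norm at most $3\sqrt\rho$, and $[x]_{k-1}\le30\sqrt\rho$. Control of $(x,30\sqrt\rho)$ bounds the total norm by $4\sqrt\rho$. This completes the induction.

(b) The nonzero values $\phi(A_a)$ occupy distinct positions in one row of $P_U$ or one column of $P_V$. Hence $|\phi(A_a)|\le\rho$ and $\sum_a|\phi(A_a)|^2\le\rho$. With $f_a=\phi(H_a)$, (10) reads
$$f_a=\phi(A_a)+\sum_{j<a}\xi_jg'_{ja}f_j,\qquad g'_{ja}=g_{ja}\sqrt{w_a/w_j}\,\mathbf 1\{a>j\}.$$
Our ordering ensures that $|g'_{ja}|\le|g_{ja}|$.

Assume $\max_{j<k}|f_j|\le2\rho$ and $\sum_{j<k}|f_j|^2\le4\rho$. For $x_j=g'_{jk}f_j$ we have $[x]_{k-1}\le12\rho$, and control of $(x,12\rho)$ gives $|f_k|\le2\rho$.

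For $x_j=f_j(g'_{ja})_{a\in J}$ we have $[x]_{k-1}\le10\sqrt\rho$. The vector $(f_a)_{a\le k}$ is a restriction of $(\phi(A_a))_a+\sum_{j<k}\xi_jx_j$. Control of $(x,10\sqrt\rho)$ bounds its norm by $2\sqrt\rho$.

(c) The matrix $H_a$ involves only indices $j\le a$, whose levels are at least $l(a)$. This proves the first claim.

For the second, put $f_a=2^{l/2}\Lambda_{l,\omega}B_a$ and note that $\|2^{l/2}\Lambda_{l,\omega}G_a\|\le1$. If $\|f_j\|\le2$ for $j<k$, then $x_j=g_{jk}f_j$ has $[x]_{k-1}\le12$. By (10) and control of $(x,12)$, we get $\|f_k\|\le2$. Finally, $w_a<2^{l(a)+1}$ and $2\sqrt2\le3$. ∎

**Lemma 7.** *Fix $E$ with $\|E\|_\diamond\le1$. With probability at least $1-O(N^3)e^{-\epsilon_0^2q/12}$, the conclusions of Lemma 6 hold and $\|\mathcal F_kE\|_\diamond\le1/8$ for all $k$.*

*Proof.* Write $F_k=\mathcal F_kE$. By (9),
$$F_k=\sum_{j\le k}\xi_jz_jH_j,\qquad z_j=\big(\mathcal H^\dagger\mathcal K(E+F_{j-1})\big)_j, \tag{12}$$
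and $z_j$ is predictable. The indices of level $l$ form a consecutive block $J_l$ of $J$.

**A joint bound over the levels.** Define
$$x_j^{l,\omega}=\mathbf 1\{j\in J_l\}\,z_j\,\big(2^{(l'-l)/4}\Lambda_{l',\omega}H_j\big)_{l\le l'\le l_0},$$
$$\Xi_{l,\omega}=\frac1{102}\max\Big\{\Big\|\sum_{j\le k}\xi_jx_j^{l,\omega}\Big\|:\ k\ge0,\ [x^{l,\omega}]_k\le102\Big\}.$$
Fix $\omega$ and put $\psi_l=q\min(\Xi_{l,\omega},\Xi_{l,\omega}^2)/6$. Condition on the indicators that precede $J_l$. Lemma 5 gives $\mathbb P(\psi_l>t)\le2e^{-t}$, so the conditional mean of $e^{\psi_l/2}$ is at most 3.

Since $\psi_l$ is determined by the end of block $J_l$, successive conditioning gives
$$\mathbb E\,e^{\sum_l\psi_l/2}\le3^{l_0+1}\le3n^2.$$
Apply Markov's inequality and a union bound over $\omega$. Outside an event of probability $3n^3e^{-\epsilon_0^2q/12}$, we have $\sum_l\min(\Xi_{l,\omega},\Xi_{l,\omega}^2)\le\epsilon_0^2$ for all $\omega$. This forces $\Xi_{l,\omega}<1$, and so
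$$\sum_l\Xi_{l,\omega}^2\le\epsilon_0^2\quad\text{for all }\omega. \tag{13}$$

We now assume (13) and the conclusions of Lemma 6, and argue by induction on $k$. Suppose $\|F_i\|_\diamond\le1/8$ for $i<k$. By (8) and (12),
$$|z_j|\le4\theta\le4\rho\qquad(j\le k). \tag{14}$$

**Energy on one level.** We claim that
$$\sum_{j\in J_l,\ j\le k}|z_j|^2\le17^2\rho\quad\text{for every }l. \tag{15}$$
We may assume that $J_l$ is nonempty, with first index $k_l+1\le k$. For $a\in J_l$, (12) gives
$$z_a=z^0_a+\sum_{j\in J_l,\ j<a}\xi_jz_j\,\overline{g_{ja}}\sqrt{w_j/w_a},\qquad z^0=\big(\mathcal H^\dagger\mathcal K(E+F_{k_l})\big)_{J_l}.$$
Lemma 2 gives $\|z^0\|\le16\sqrt\rho$. Put
$$x_j=\mathbf 1\{j\in J_l\}\,z_j\Big(\overline{g_{ja}}\sqrt{w_j/w_a}\,\mathbf 1\{a>j\}\Big)_{a\in J_l}.$$
Within one level $w_j/w_a\le2$, so Lemma 6(a) gives $\|x_j\|\le6\sqrt\rho\,|z_j|$.

Let $i\in J_l$ with $i\le k$, and suppose the sum in (15) over $j<i$ is at most $17^2\rho$. Together with (14), this gives $[x]_{i-1}\le102\sqrt\rho$. The vector $(z_a)_{a\in J_l,\,a\le i}$ is a restriction of $z^0+\sum_{j<i}\xi_jx_j$. By control of $(x,102\sqrt\rho)$, its norm is at most $(16+102\epsilon_0)\sqrt\rho\le17\sqrt\rho$. Induction on $i$ proves (15).

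**Spectral norm.** By Lemma 6(c),
$$\|x_j^{l,\omega}\|\le3\Big(\sum_{i\ge0}2^{-i/2}\Big)^{1/2}|z_j|\le6|z_j|.$$
Thus (14) and (15) give $[x^{l,\omega}]_k\le102$. Splitting (12) by levels and using the first claim of Lemma 6(c), we obtain
$$\|\Lambda_{l',\omega}F_k\|\le102\sum_{l\le l'}2^{-(l'-l)/4}\,\Xi_{l,\omega}.$$
By Young's convolution inequality and (13), the $\ell_2$ norm of the left side over $l'$ is at most $102\epsilon_0/(1-2^{-1/4})\le650\epsilon_0$. Lemma 3 gives $\|F_k\|\le6500\epsilon_0$.

**Entries.** For an entry functional $\phi$, put $x_j=z_j\phi(H_j)$. By (14) and Lemma 6(b), $[x]_k\le8\theta$. Control of $(x,8\theta)$ gives $|\phi(F_k)|\le8\epsilon_0\theta$. With (5), this yields
$$\|\mathcal P_TF_k\|_\infty\le16\epsilon_0\theta+\theta\|F_k\|.$$
Therefore $\|F_k\|_\diamond\le6516\epsilon_0\le1/8$, which completes the induction. ∎

### B.3 The Dual Certificate

For a matrix $\Delta$ with $h=\mathcal H^\dagger\Delta$, define
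$$\mathcal E(\Delta)=\|\mathcal P_{T^\perp}\Delta\|_*+\lambda\sum_{a\in\Omega\setminus\Gamma}w_a|h_a|+\gamma\|\mathcal N\Delta\|_F .$$

**Lemma 8.** *Let $E$ be independent of $\Omega\setminus\Gamma$. With probability at least $1-O(N^3)e^{-\epsilon_0^2q/12}$, every $\Delta$ satisfies*
$$|\langle E,\Delta\rangle|\le\Big(\tfrac14\|E\|_\diamond+\|\mathcal P_{T^\perp}E\|\Big)\mathcal E(\Delta).$$

*Proof.* Condition on $E$, normalize $\|E\|_\diamond=1$, and work on the event of Lemma 7. Put
$$F=\mathcal F_{|J|}E,\qquad Z=\mathcal K(E+F),\qquad Y=Z-\Pi Z-F .$$
By (8), $Z=\mathcal P_T(E+F+\Pi Z)$. Moreover, $\|Z\|_\infty\le9\theta/4$ and $\|F+\Pi Z\|\le1/8+7c_0\le1/4$. It follows that
$$\mathcal P_TY=\mathcal P_TE,\qquad\|\mathcal P_{T^\perp}Y\|\le\tfrac14,\qquad\|\mathcal NY\|_F\le\|Z\|_F\le\tfrac54\sqrt{2r}\le\tfrac\gamma4 .$$

The matrix $\mathcal H^\dagger Y$ vanishes on $\Gamma$. For $a\in J$, Lemma 4 gives $(\mathcal H^\dagger Y)_a=(1-\pi_a)(\mathcal H^\dagger Z)_a$. Hence $\mathcal H^\dagger Y$ is supported on $\Omega\setminus\Gamma$, and
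$$\|\mathcal H^\dagger Y\|_\infty\le27\theta/(8p)\le\lambda/4.$$
These bounds show that
$$\langle\mathcal P_TE,\Delta\rangle=\sum_aw_a\overline{(\mathcal H^\dagger Y)_a}\,h_a+\langle\mathcal NY,\mathcal N\Delta\rangle-\langle\mathcal P_{T^\perp}Y,\mathcal P_{T^\perp}\Delta\rangle$$
has modulus at most $\mathcal E(\Delta)/4$. Finally, $|\langle\mathcal P_{T^\perp}E,\Delta\rangle|\le\|\mathcal P_{T^\perp}E\|\,\mathcal E(\Delta)$. ∎

## Appendix C. Proof of Theorem 1

**The good event.** By Chernoff's inequality, outside an event of probability $2n_ce^{-c_0q/3}$, every row contains at most $2pn$ indices of $\Omega$ and at most $2c_0q$ indices of $\Omega\cap\Gamma$.

Let $S_0$ equal $S^\star_a/|S^\star_a|$ on $\Omega\cap\Gamma$ and zero elsewhere, and set
$$E_0=UV^H-\lambda\mathcal HS_0 .$$
This matrix is independent of $\Omega\setminus\Gamma$. Apply Lemma 8 to $E_0$ and to each of the $N$ matrices $A_a$. The total failure probability is $O(N^4)e^{-\epsilon_0^2q/12}$, as required in Appendix A. The rest of the proof is deterministic.

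**Part (a).** Let $\Delta=L-L^\star$, $h=\mathcal H^\dagger\Delta$ and $\mathcal E=\mathcal E(\Delta)$. By (7), $\|\lambda\mathcal HS_0\|_\diamond\le96c_0\le1/8$ and $\|A_a\|_\diamond\le3\sqrt{n_c}$. Also $\|A_a\|=1$. Lemma 8 therefore gives
$$|\langle E_0,\Delta\rangle|\le\Big(\frac9{32}+\frac18\Big)\mathcal E\le\frac{\mathcal E}2,\qquad w_a|h_a|=|\langle A_a,\Delta\rangle|\le2\sqrt{n_c}\,\mathcal E\quad\text{for all }a. \tag{16}$$

First suppose $M=X^\star+S^\star$. We use the subgradient inequalities
$$\|L^\star+\Delta\|_*-\|L^\star\|_*\ge\operatorname{Re}\langle UV^H,\Delta\rangle+\|\mathcal P_{T^\perp}\Delta\|_*,$$
$$|h_a-S^\star_a|-|S^\star_a|\ge-\operatorname{Re}\big(\overline{(S_0)_a}\,h_a\big)\qquad(a\in\Omega\cap\Gamma).$$
Substituting them into (2) gives
$$\Phi(L)-\Phi(L^\star)\ge\mathcal E+\operatorname{Re}\langle E_0,\Delta\rangle\ge\mathcal E/2.$$

Changing one observed entry $M_a$ changes this difference by at most $2\lambda w_a|h_a|$. By (16), that is at most $64\mathcal E/q$. After at most $q/256$ changes, we still have $\Phi(L)-\Phi(L^\star)\ge\mathcal E/4$.

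Using (16) once more, together with $\beta\ge1$,
$$\|\Delta\|_F^2=\sum_aw_a|h_a|^2+\|\mathcal N\Delta\|_F^2\le(4n_c^2\beta+1)\,\mathcal E^2\le(\chi\mathcal E/4)^2 .$$
This proves (a).

**Part (b).** Let $\Delta$ have rank at most $2r$, and let $\Delta^{(c)}$ collect its rows in channel $c$. For $a=(c,t)$,
$$|\langle A_a,\Delta\rangle|\le\|\Delta^{(c)}\|_*\le\sqrt{2r}\,\|\Delta^{(c)}\|_F.$$
Each channel has at most $2pn$ observations, so
$$\|\mathcal A\Delta\|^2\le(2m\lambda^2\cdot2pn\cdot2r+\gamma^2)\|\Delta\|_F^2=(2048\nu^2+64)\,r\|\Delta\|_F^2\le D^2\|\Delta\|_F^2. \tag{17}$$
Since $|\Omega|\le2m$, the squared diameter of $\mathbb Y$ is at most 8.

Assume $\|L_s-L^\star\|_F\le d_s$. In the rest of this proof, inner products denote real parts. By von Neumann's trace inequality, $W_k$ minimizes
$$\|W\|_*+\langle y_k,\mathcal AW-\mathbf b\rangle+\frac1{2\tau}\|W-L_s\|_F^2$$
over matrices of rank at most $r$. Put $f_k=\mathcal AW_k-\mathbf b$ and $f_0=\mathcal AL_s-\mathbf b$. Comparing $W_k$ with $L^\star$ and using (3), we get
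$$\|W_k\|_*+\langle y_k,f_k\rangle+\frac1{2\tau}\|W_k-L_s\|_F^2\le\Phi(L^\star)+\frac{d_s^2}{2\tau}. \tag{18}$$

For every $y\in\mathbb Y$, the projection step satisfies
$$\langle f_k,y-y_{k+1}\rangle\le\frac1{2\eta}\Big(\|y-y_k\|^2-\|y-y_{k+1}\|^2-\|y_{k+1}-y_k\|^2\Big).$$
By (17), $\frac\eta2\|f_k-f_0\|^2\le\frac1{2\tau}\|W_k-L_s\|_F^2$. Young's inequality then gives
$$\langle f_k,y_{k+1}-y_k\rangle\le\langle f_0,y_{k+1}-y_k\rangle+\frac1{2\tau}\|W_k-L_s\|_F^2+\frac1{2\eta}\|y_{k+1}-y_k\|^2 .$$
Add these two inequalities to (18) and sum over $k$. The choice of $y_1$ ensures $\langle f_0,y_{K+1}-y_1\rangle\le0$, so
$$\frac1K\sum_{k=1}^K\big(\|W_k\|_*+\langle y,f_k\rangle\big)\le\Phi(L^\star)+\frac{d_s^2}{2\tau}+\frac{4\tau D^2}K\le\Phi(L^\star)+\frac{d_s}{4\chi}.$$

Let $\overline W=K^{-1}\sum_kW_k$. Convexity and maximization over $y$ give $\Phi(\overline W)\le\Phi(L^\star)+d_s/(4\chi)$. By part (a), $\|\overline W-L^\star\|_F\le d_s/4$. Since $L^\star$ has rank at most $r$,
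$$\|L_{s+1}-L^\star\|_F\le2\|\overline W-L^\star\|_F\le d_{s+1}.$$

At termination, $\|X-X^\star\|_F\le\|L_s-L^\star\|_F\le d_s$. Thresholding at $d_s$ therefore keeps no entry outside $\operatorname{supp}S^\circ$, and it gives $\|S-S^\circ\|_\infty\le2d_s$. Hence $\|S-S^\circ\|_F\le2\sqrt Nd_s\le\varepsilon$. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We combine the Dirac comb of [21] with independent row signs, as in [10]. For $\zeta\in\{\pm1\}^{n_c}$, let
$$X^\zeta_{c,t}=\zeta_c\,\mathbf 1\{r\text{ divides }t\}.$$
The row space of $\mathcal HX^\zeta$ is spanned by the indicators of the $r$ residue classes modulo $r$. The column space is spanned by the corresponding indicators tensored with $\zeta$. Each class has at least $\lfloor n_i/r\rfloor\ge n_i/(2r)$ elements in $\{1,\dots,n_i\}$. Thus the rank is $r$, and (1) holds with $\mu=2$. Distinct matrices $X^\zeta$ are at distance at least 2, so a successful estimate determines $\zeta$.

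(a) Draw $\zeta$ uniformly. Independently for each channel, all of its nonzero entries are missed with probability
$$\varpi=(1-p)^{\lfloor n/r\rfloor}\ge e^{-2pn/r}.$$
Given the observations, the signs of the missed channels remain independent and uniform. Therefore
$$1-\delta\le(1-\varpi/2)^{n_c}\le e^{-n_c\varpi/2}.$$
Since $-\log(1-\delta)\le2\delta$, we obtain $n_ce^{-2pn/r}\le4\delta$. This rearranges to the claim.

(b) For every $\zeta$, the corruption $S^\star=-X^\zeta$ has $\lfloor n/r\rfloor$ nonzero entries per row and produces $M=0$. These instances are indistinguishable. ∎

*Proof of Corollary 1.* Let $L^{(c)}$ be the $n_1\times n_2$ Hankel matrix of channel $c$. It is a submatrix of $L^\star$, so it has rank at most $r$. By (1), every $v$ in its row space satisfies $\|v\|_\infty^2\le\rho\|v\|^2$.

Since $n_1\ge n_2$, any $n_2$ consecutive entries of a column of $L^{(c)}$ form a row of $L^{(c)}$. By linearity, any $n_2$ consecutive entries of a vector $u$ in the column space form a vector in the row space. Hence $\|u\|_\infty^2\le\rho\|u\|^2$.

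Each channel therefore satisfies Assumption 1 with $n_c=1$ and the same $\nu$. Apply Theorem 1 to each channel and take a union bound, which requires no independence between channels. The failure probability is at most $n_ce^{-cpn/\nu}\le1/N$. ∎
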